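# On the Value of Learning for Controlled Markov Chains with Unknown Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Bayesian control of a finite Markov chain with unknown transition probabilities, and ask when the decision maker can stop learning. Bhulai and Koole showed that for Bernoulli bandits the answer need not depend on the discount factor. We prove that this remains true for arbitrary chains, including chains that mix slowly or contain irreversible traps.

Suppose that the unknown transition laws have independent priors, and that learning about a law stops when each of its outcomes has been seen $N$ times. The loss per period is then $O(S\sqrt{\log(dA)/N})$, where $S$, $A$ and $d$ count states, actions and outcomes. This holds uniformly in the priors, the discount factor and the horizon. The same bound holds for the error of the truncated model, for which we give a matching lower bound when $d=2$. For Dirichlet priors it follows that the optimal long-run average reward can be approximated in polynomial space, and in polynomial time when the number of unknown parameters is fixed.

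**Keywords:** Bayesian adaptive control, Bayes-adaptive Markov decision process, value of information, state space truncation, local time.

## 1 Introduction

Controlling a Markov chain with unknown transition probabilities is the basic problem of Bayesian adaptive control [11, 13]. It becomes a dynamic program when the observed transition counts are added to the state. These counts grow without bound, so any finite computation has to neglect what is learned from some point onwards. One wants to know how early this point can be placed.

For bandits, the worth of further information has been studied by Berry and Kertz [3] and by Gittins and Wang [8]. Bhulai and Koole [4] have compared two models. In the first, the estimate of an arm is frozen after $N$ plays. In the second, its parameter is revealed at that moment. With $M$ Bernoulli arms they bound the loss per period by a multiple of $(M/N)^{1/3}$, and they stress that the convergence does not rely on discounting.

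In a bandit, a small error in a parameter causes a small error in each reward. In a controlled chain it also changes where the system goes. Its effects can accumulate for an arbitrarily long time, and they may be impossible to undo. Accordingly, the known truncation results depend on the horizon. The approximations of Martin [13] and of Satia and Lave [18] are for a fixed discount factor. Kolter and Ng [10] stop updating a state-action pair after order $H^3/\varepsilon$ visits, for a total error $\varepsilon$ over a horizon $H$. The finite models of Ross et al. [17] and of Arumugam and Singh [2] also grow with the horizon.

For the long-run average reward, the classical theory assumes enough recurrence that all mistakes can be repaired; see Kumar [11]. Without this assumption one faces a partially observed problem. For finite problems of that kind, Chatterjee, Saona and Ziliotto [7] have shown that nearly optimal finite-memory policies exist, but approximating the value is undecidable in general [12]. When the hidden variable is a fixed model from a finite list, approximation algorithms for parity objectives have been given by Chatterjee et al. [6] and by Bordais and Raskin [5]. Their sample sizes depend on how well the listed models are separated, so they do not cover continuous priors.

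In this paper we show that neither the horizon, nor recurrence, nor separation is needed. For independent priors, order $S^2\varepsilon^{-2}\log(dA)$ observations of each transition suffice for a loss of $\varepsilon$ per period (Theorem 3.4). For Bernoulli transitions this is the exact order needed for the truncated model to be accurate (Theorem 4.1). The result extends, with an additional error term, to dependent priors that have a density (Corollary 3.5). For Dirichlet priors it gives what are, to our knowledge, the first approximation algorithms for the average reward without a recurrence assumption (Theorem 5.1).

The two comparison models and the inequality in Lemma 3.1(a) come from [4]. It is also known that finite chains and games are insensitive to small *relative* perturbations of their transition probabilities, uniformly in the discount factor; see O'Cinneide [14] and Solan [19]. Those bounds are proportional to the number of states. They are of no use here, because the truncated model has more than $N$ states and the perturbations are of order $N^{-1/2}$. Our main step is a perturbation bound in which only the states of the chain are counted, and not the states of information. We obtain it from a discrete form of Tanaka's formula for local time.

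## 2 Problem formulation

Let $\mathcal X$ be a finite set of states. All randomness comes from finitely many *arms*. Arm $i$ has a finite set of outcomes and a probability vector $\theta_i$ with positive entries. Given $\theta=(\theta_i)$, all plays are independent, and a play of arm $i$ gives outcome $e$ with probability $\theta_i(e)$.

In each state at most $A$ actions are available. Action $a$ in state $x$ plays arm $i(x,a)$. The decision maker observes the outcome $e$, receives a reward $r(x,a,e)\in[0,1]$, and moves to the state $f(x,a,e)$. The functions $i$, $r$, $f$ and the initial state are known. No assumption is made on the recurrence structure.

Some arms may have known probability vectors. The other $M$ arms are *unknown*, have at most $d$ outcomes each, and have a joint prior $\mu$. Let $S$ be the number of states in which an unknown arm can be played.

Giving every state-action pair its own arm yields the usual Bayes-adaptive Markov decision process. An arm may also be shared by several states, like the unknown arrival probability of a queue. The Bernoulli bandit is the case $S=1$, $A=M$, $d=2$.

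Let $\alpha_0\ge\alpha_1\ge\dots\ge0$ be weights with sum one, and let $r_t$ be the reward at epoch $t$. For a policy $\pi$, possibly randomized and history dependent, define

$$R^\pi=\mathbb E^\pi\sum_{t\ge0}\alpha_t r_t,\qquad R=\sup_\pi R^\pi .$$

Thus rewards are measured per period. Discounting corresponds to $\alpha_t=(1-\lambda)\lambda^t$, and a horizon $T$ to $\alpha_t=1/T$ for $t<T$.

An unknown arm is *open* as long as we learn about it, and *closed* afterwards. For $N\ge1$ we consider two rules.

- **Rule O.** An arm closes as soon as each of its outcomes has occurred at least $N$ times.
- **Rule P.** An arm closes after $N$ plays, as in [4].

Known arms are closed from the start. The sequence of outcomes of arm $i$ up to its closing is called its *record* $D_i$. It is almost surely finite. We think of all records as generated in advance, so that they are defined whether or not the policy reads them to the end.

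## 3 The value of information

Following [4], we introduce two auxiliary models. In the *frozen model*, defined for independent priors, a closed arm produces independent outcomes with law $\mathbb E[\theta_i\mid D_i]$. Its optimal reward is denoted by $\underline R$. Since the dynamics have been changed, $\underline R$ need not be a lower bound for $R$, as it is for bandits.

In the *full information model* the dynamics are the true ones, and $\theta_i$ is revealed when arm $i$ closes. Its optimal reward $\overline R$ satisfies $R\le\overline R$. The information state $b$ consists of the outcome counts, each stopped at closing, and the revealed vectors, together with the resulting posterior. By Bayesian dynamic programming [16], the optimal reward from epoch $t$ onwards takes values in $[0,\sum_{k\ge t}\alpha_k]$ and satisfies

$$\overline V_t(x,b)=\max_a\ \mathbb E\big[\alpha_t\,r(x,a,e)+\overline V_{t+1}(f(x,a,e),b')\big].\tag{1}$$

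Here $e$ is the outcome of arm $i(x,a)$ and $b'$ is the new information state. If this arm is closed, then $b'=b$. Let $\overline\pi$ be an optimal policy that always selects a maximizing action in (1).

We need two properties of $\overline V$. Up to and including Theorem 3.3 the prior is arbitrary.

**Lemma 3.1.** *Let $y\in\mathcal X$ and $t\ge0$.*

*(a) If $b'$ results from $b$ by one play of any arm, then $\mathbb E\,\overline V_t(y,b')\ge\overline V_t(y,b)$.*

*(b) $\overline V_{t+1}(y,b)\ge\overline V_t(y,b)-\alpha_t$.*

**Proof.** For (a), a decision maker who starts in $(y,b')$ can imitate an optimal policy for $(y,b)$, using fictitious counts that omit the extra outcome. The true counts are never smaller than the fictitious ones. Under either rule, a parameter is therefore available by the time the imitated policy needs it. Given $\theta$, future outcomes are independent of the omitted one, so the imitation earns $\overline V_t(y,b)$ on average. Given $b'$, it earns at most $\overline V_t(y,b')$.

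For (b), use the same policy from epochs $t$ and $t+1$. The two rewards differ by at most $\sum_{k\ge t}(\alpha_k-\alpha_{k+1})=\alpha_t$. □

We next examine what happens when the revealed parameters are slightly wrong. Define a *perturbed system* as follows. Draw $\theta$ from the prior and generate the records from $\theta$. When an unknown arm $i$ closes, generate a positive probability vector $p_i$ from $D_i$ and fresh independent randomness. Both $\theta_i$ and $p_i$ are then disclosed, and all later outcomes of the arm are drawn from $p_i$. For known arms put $p_i=\theta_i$. The size of the perturbation is measured by

$$\delta_i=\max_e\Big|\frac{\theta_i(e)}{p_i(e)}-1\Big|,\qquad \Delta=\sum_{x\in\mathcal X}\max_a\delta_{i(x,a)},\qquad \Delta^*=\min\{\Delta,\tfrac14\}.$$

Fix any policy for this system. Let $X_t$ be the state, and let $B_t$ be the information state formed from the counts and the disclosed $\theta_i$. Write $\mathbb E_t$ for the expectation given everything observed before the outcome of epoch $t$, including the action $a_t$.

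Given the completed records, the vectors $p_i$ and the outcomes drawn from them carry no information about $\theta$. Hence a play of an open arm has exactly the same conditional law as in the full information model. It follows that

$$\mathbb E_t\big[\alpha_tr_t+\overline V_{t+1}(X_{t+1},B_{t+1})\big]=\overline V_t(X_t,B_t)-g_t+\eta_t .\tag{2}$$

Here $g_t\ge0$ is the amount by which $a_t$ falls short of the maximum in (1). The error $\eta_t$ is zero if an open arm is played. If a closed arm $i$ is played, then

$$\eta_t=\sum_e\big(p_i(e)-\theta_i(e)\big)\Big[\alpha_t\,r(X_t,a_t,e)+\overline V_{t+1}\big(f(X_t,a_t,e),B_t\big)\Big].\tag{3}$$

We have to bound the sum of these errors over infinitely many epochs. For each $y\in\mathcal X$, consider the advantage of the current state over $y$,

$$Z^y_t=\overline V_t(X_t,B_t)-\overline V_t(y,B_t)\in[-1,1].$$

This process vanishes whenever $X_t=y$, and Lemma 3.1 makes it nearly a supermartingale. The jumps that a bounded supermartingale makes from zero have a bounded expected sum, however long it runs. The next lemma is the form of this fact that we need. We write $z^-=\max\{-z,0\}$.

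**Lemma 3.2.** *For all $y\in\mathcal X$ and $t\ge0$,*

$$\mathbb 1_{\{X_t=y\}}\,\mathbb E_t|Z^y_{t+1}|\le 2\,\mathbb E_t\big[(Z^y_{t+1})^--(Z^y_t)^-\big]+2|\eta_t|+2\alpha_t .$$

**Proof.** By (2) we have $\mathbb E_t\overline V_{t+1}(X_{t+1},B_{t+1})\le\overline V_t(X_t,B_t)+|\eta_t|$. By Lemma 3.1 we have $\mathbb E_t\overline V_{t+1}(y,B_{t+1})\ge\overline V_t(y,B_t)-\alpha_t$. Therefore

$$\mathbb E_t\big[Z^y_{t+1}-Z^y_t\big]\le|\eta_t|+\alpha_t .\tag{4}$$

Let $h(z)$ equal $1$, $\frac12$ or $0$ according as $z<0$, $z=0$ or $z>0$. Checking these three cases shows that for all real $z$ and $z'$,

$$\tfrac12\,\mathbb 1_{\{z=0\}}|z'|\le (z')^--z^-+h(z)(z'-z).$$

Put $z=Z^y_t$ and $z'=Z^y_{t+1}$, and apply $\mathbb E_t$. The claim follows from (4), since $0\le h\le1$ and $X_t=y$ implies $Z^y_t=0$. □

This gives the perturbation bound. Neither the weights nor the number of information states appear in it.

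**Theorem 3.3.** *In the perturbed system every policy earns at most $\overline R+14\,\mathbb E\Delta^*$. The policy $\overline\pi$, applied to $(X_t,B_t)$, earns at least $\overline R-14\,\mathbb E\Delta^*$.*

**Proof.** Let $\Delta^y_t$ be the largest $\delta_i$ among the arms that can be played in $y$ and are closed at epoch $t$, or zero if there are none. Put $\Delta_t=\sum_y\Delta^y_t$. These quantities are known at epoch $t$ and are nondecreasing in $t$, and $\Delta_t\le\Delta$.

The coefficients in (3) sum to zero, so we may subtract $\overline V_{t+1}(X_t,B_t)$ inside the brackets. Since $|p_i(e)-\theta_i(e)|\le\delta_i\,p_i(e)$, and $B_{t+1}=B_t$ when a closed arm is played, we obtain

$$|\eta_t|\le\Delta_t^{X_t}\Big(\alpha_t+\mathbb E_t\big|Z^{X_t}_{t+1}\big|\Big).$$

Multiply the inequality of Lemma 3.2 by $\Delta^y_t$, sum over $y$, and substitute. This yields

$$|\eta_t|\le3\Delta_t\alpha_t+2\Delta_t|\eta_t|+2\sum_y\Delta^y_t\,\mathbb E_t\big[(Z^y_{t+1})^--(Z^y_t)^-\big].$$

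Let $\sigma$ be the first epoch with $\Delta_t>\frac14$, and $\sigma=\infty$ if there is none. For $t<\sigma$ the second term can be absorbed in the left-hand side, so that

$$|\eta_t|\le6\Delta^*\alpha_t+4\sum_y\Delta^y_t\,\mathbb E_t\big[(Z^y_{t+1})^--(Z^y_t)^-\big].\tag{5}$$

If $0\le c_0\le c_1\le\cdots$ and $z_t\in[0,1]$, then summation by parts gives

$$\sum_{t<m}c_t(z_{t+1}-z_t)=c_{m-1}z_m-c_0z_0-\sum_{0<t<m}(c_t-c_{t-1})z_t\le c_{m-1}.$$

Sum (5) over $t<\min\{\sigma,T\}$ and take expectations. The operators $\mathbb E_t$ can be dropped, because $\mathbb 1_{\{t<\sigma\}}\Delta^y_t$ is bounded and known at epoch $t$. Apply the last display along each path, with $c_t=\Delta^y_t$ and $z_t=(Z^y_t)^-$. Since $\sum_y\Delta^y_t\le\Delta^*$ for $t<\sigma$, letting $T\to\infty$ gives

$$\mathbb E\sum_{t<\sigma}|\eta_t|\le10\,\mathbb E\Delta^* .$$

Next sum (2) over $t<\min\{\sigma,T\}$ and let $T\to\infty$. We find

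$$\mathbb E\Big[\sum_{t<\sigma}\alpha_tr_t+\mathbb 1_{\{\sigma<\infty\}}\overline V_\sigma(X_\sigma,B_\sigma)\Big]=\overline R+\mathbb E\sum_{t<\sigma}(\eta_t-g_t).$$

The left-hand side differs from the reward of the policy by at most $\mathbb P(\sigma<\infty)\le\mathbb P(\Delta>\frac14)\le4\,\mathbb E\Delta^*$. Finally, $g_t\ge0$ for every policy and $g_t=0$ for $\overline\pi$. □

We can now describe a policy $\hat\pi$ for the original problem that stops learning. When an arm closes, draw one sample from its posterior, treat this sample as the revealed parameter, and never revise it. Choose all actions according to $\overline\pi$. Acting on a posterior sample is a familiar device [20]; here only one sample is ever drawn for each arm.

**Theorem 3.4.** *Let the unknown arms be independent under $\mu$. Under rule O, with no further assumption, put*

$$\varepsilon_N=73\,S\sqrt{\frac{\log(11dA)}{N}} .$$

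*Under rule P, assume that every unknown coordinate $\theta_i(e)$ has a prior density bounded by $w$, and put*

$$\varepsilon_N=60\,S\sqrt{\frac{dAw\,(1+\log N)}{N}} .$$

*Then, for all nonincreasing weights,*

$$\overline R-\varepsilon_N\le R^{\hat\pi}\le R\le\overline R\qquad\text{and}\qquad|\overline R-\underline R|\le\varepsilon_N .$$

*In particular, $\hat\pi$ is $\varepsilon_N$-optimal and $|R-\underline R|\le2\varepsilon_N$.*

**Proof.** We apply Theorem 3.3 twice.

First let $p_i$ be a fresh draw from the posterior given $D_i$. Given the records, $\theta$ and $p$ are independent and identically distributed. We may therefore regard $p$ as the true parameter and $\theta$ as the sample drawn by the decision maker. The perturbed system under $\overline\pi$ is then the original system under $\hat\pi$. Hence $R^{\hat\pi}\ge\overline R-14\,\mathbb E\Delta^*$.

Next let $p_i=\mathbb E[\theta_i\mid D_i]$. The perturbed system is now the frozen model, with the additional disclosure of $\theta_i$. This disclosure does not change the optimal reward. Indeed, by independence the decision maker could generate it by drawing from the posterior given $D_i$. Hence $|\overline R-\underline R|\le14\,\mathbb E\Delta^*$.

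It remains to show that $14\,\mathbb E\Delta^*\le\varepsilon_N$ for both choices of $p$. Fix an unknown arm $i$ and an outcome $e$. For a positive function $m$ of $D_i$, to be chosen below, put

$$Y=\theta_i(e)/m,\qquad Y'=p_i(e)/m .$$

Either $Y'$ has the same law as $Y$, or $Y'=\mathbb E[Y\mid D_i]$. In both cases

$$\mathbb E\,\psi(Y')\le\mathbb E\,\psi(Y)\quad\text{for all convex }\psi\ge0.\tag{6}$$

*Rule O.* Let $\tau$ be the number of plays up to the $N$th occurrence of $e$, and take $m=N/\tau$. Given $\theta_i(e)=q$, the variable $\tau$ is a sum of $N$ independent geometric variables $G$. As in [9], for every $s<1$,

$$\mathbb E\exp(sqG)=\frac{q}{\exp(-sq)-1+q}\le\frac1{1-s}.$$

Thus $\mathbb E\exp(sNY)\le(1-s)^{-N}$, and by (6) the same holds for $Y'$. For $0\le u\le1$ we have $\exp(\pm u)-1\mp u\ge u^2/3$. Markov's inequality with $s=1-\exp(\mp u)$ therefore gives

$$\mathbb P(|\log Y|\ge u)\le2\exp(-Nu^2/3),$$

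and likewise for $Y'$.

For a state $x$, let $L$ be the maximum of $|\log Y|$ and $|\log Y'|$ over the unknown arms available in $x$ and their outcomes. This is a maximum of at most $2dA$ variables, so

$$\mathbb E\min\{L,1\}^2\le\int_0^\infty\min\big\{1,\,4dA\exp(-Nv/3)\big\}\,dv\le\frac{3\log(11dA)}N .$$

We have $\max_a\delta_{i(x,a)}\le\exp(2L)-1$, which is at most $3L$ when $L\le\frac13$. Hence $\min\{\max_a\delta_{i(x,a)},1\}\le3\min\{L,1\}$. Summing over the $S$ relevant states gives $\mathbb E\Delta^*\le3S\sqrt{3\log(11dA)/N}$, and $42\sqrt3<73$.

*Rule P.* If $e$ occurs $k$ times in the record, take $m=m_k=(k+1)/(N+2)$. The Beta distribution with parameters $k+1$ and $N-k+1$ has mean $m_k$ and variance at most $m_k^2/(k+1)$. Therefore

$$\begin{aligned}\mathbb E(Y-1)^2&\le w\sum_{k=0}^N\int_0^1\binom Nk z^k(1-z)^{N-k}\Big(\frac z{m_k}-1\Big)^2dz\\&\le\frac w{N+1}\sum_{k=0}^N\frac1{k+1}\le\frac{w(1+\log N)}N .\end{aligned}\tag{7}$$

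By (6) the same bound holds for $Y'$. Now let $L$ be the maximum of $|Y-1|$ and $|Y'-1|$ at the state $x$, so that $\mathbb EL^2\le2dAw(1+\log N)/N$. When $L\le\frac13$ we have $\max_a\delta_{i(x,a)}\le2L/(1-L)\le3L$. As before, it follows that $\mathbb E\Delta^*\le3S\sqrt{2dAw(1+\log N)/N}$, and $42\sqrt2<60$. □

With a dependent prior, a closed arm may still be informative about other arms. This adds one term to the bound. Suppose that $\mu$ has a density $\varphi$ with respect to a product prior $\nu$. Let $D$ be the collection of all records, and put

$$\kappa_N=\tfrac12\,\mathbb E_\nu\big|\varphi(\theta)-\mathbb E_\nu[\varphi(\theta)\mid D]\big| .$$

This number depends only on the prior, its reference measure and the closing rule. The records increase with $N$ and determine $\theta$ in the limit, so $\kappa_N\to0$ by martingale convergence.

**Corollary 3.5.** *Use rule O. Let $\hat\pi$ follow the policy $\overline\pi$ for the prior $\mu$, and draw its sample for arm $i$ from $\nu(d\theta_i\mid D_i)$. Then $R-R^{\hat\pi}\le\varepsilon_N+6\kappa_N$ for all nonincreasing weights.*

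**Proof.** Let $D$ have its law under $\mu$. For $\xi,\xi'\in\{\mu,\nu\}$, let $P_{\xi\xi'}$ be the law of $(D,\theta,p)$ when $\theta$ and $p$ are drawn independently from $\xi(\cdot\mid D)$ and $\xi'(\cdot\mid D)$. Both $P_{\mu\nu}$ and $P_{\nu\mu}$ are at total variation distance $\kappa_N$ from $P_{\mu\mu}$.

The estimate of $\Delta^*$ in the previous proof used only the laws of $(D_i,\theta_i)$ and $(D_i,p_i)$, so it holds under $P_{\mu\mu}$. Hence $14\,\mathbb E\Delta^*\le\varepsilon_N+\frac72\kappa_N$ under $P_{\mu\nu}$. This law describes a perturbed system, in which $\overline\pi$ earns at least $\overline R-\varepsilon_N-\frac72\kappa_N$ by Theorem 3.3.

The law $P_{\nu\mu}$ describes the original system under $\hat\pi$. In both systems the expected reward given $(D,\theta,p)$ is the same function with values in $[0,1]$. The two rewards therefore differ by at most $2\kappa_N$. □

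## 4 Sharpness of the bound

The factor $S$ in Theorem 3.4 reflects the fact that small biases in different states can reinforce each other. The next theorem shows that for Bernoulli arms the bound on $R-\underline R$ has the right order in $S$, $A$ and $N$ simultaneously.

**Theorem 4.1.** *For all $S\ge1$, $A\ge2$ and $N\ge1$ there is a system with $d=2$ and independent priors for which, under rule O and discounting,*

$$\liminf_{\lambda\uparrow1}\,(R-\underline R)\ge\frac1{12000}\min\Big\{1,\ S\sqrt{\frac{\log A}N}\Big\}.$$

**Proof.** Let $\mathcal X=\{1,\dots,S\}$, and give each state $A$ arms of its own. In state $x$, a success pays $x/S$ and leads to $\min\{x+1,S\}$. A failure pays $(x-1)/S$ and leads to $\max\{x-1,1\}$. Put

$$\beta=\min\Big\{\frac1{240S},\ \frac1{40}\sqrt{\frac{\log A}N}\Big\},\qquad \ell=\log\frac{1+2\beta}{1-2\beta}\in[4\beta,5\beta].$$

Independently, each arm is *good* with probability $1/A$. Its success probability is $\frac12+\beta$ if it is good, and $\frac12$ otherwise.

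We first compute the average reward $G(u)$ when the log-odds of success in state $x$ is $u_x\in[0,\ell]$. Let $J$ equal $0$ and $S$ with probability $1/(2S)$ each, and each of $1,\dots,S-1$ with probability $1/S$. Put $W=u_1+\dots+u_J$. Detailed balance gives

$$G(u)=\frac{\mathbb E[(J/S)\exp W]}{\mathbb E\exp W}.$$

The derivative with respect to $u_x$ is the covariance of $J/S$ and $\mathbb 1_{\{J\ge x\}}$ under the law tilted by $\exp W$. It is therefore nonnegative. At $u=0$ these derivatives $\gamma_x$ sum to $\operatorname{Var}(J)/S=(S^2+2)/(12S)\ge S/12$.

The second derivative of $s\mapsto G(su)$ is the tilted expectation of $(J/S-\mathbb EJ/S)(W-\mathbb EW)^2$, with both means also tilted. Since $0\le W\le S\ell$, its absolute value is at most $(S\ell)^2/4$. Hence

$$\Big|G(u)-\tfrac12-\sum_x\gamma_xu_x\Big|\le\frac{(S\ell)^2}8 .\tag{8}$$

Let $u^*_x$ be the log-odds of the best arm in $x$. Every state can be reached under every choice of arms, so the decision maker can first identify the best arms with arbitrarily high probability. Thus $\liminf_{\lambda\uparrow1}R\ge\mathbb E\,G(u^*)$.

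Let $\hat u_x$ be the log-odds of the largest frozen success probability in $x$. To bound $\underline R$, disclose all records in advance. Apart from finitely many plays, the frozen model is then a known irreducible Markov decision process with optimal average reward $G(\hat u)$. Its bias function is bounded, so these plays do not affect the limit. Thus $\limsup_{\lambda\uparrow1}\underline R\le\mathbb E\,G(\hat u)$.

We next show that the records do not reliably identify a good arm. Let $\Lambda$ be the likelihood ratio of one record, good against fair, and let $\mathbb E_0$ refer to a fair arm. Put $z=1+4\beta^2$. Summing over records shows that $\mathbb E_0\Lambda^2=\mathbb E\,z^{|D|}$, where $|D|$ is the length of the record of an arm with success probability $\frac12+2\beta/z\in[\frac12,\frac34]$.

This length is at most the sum of $N$ independent waiting times for both outcomes to appear. Each of these is stochastically at most one plus a geometric variable with parameter $\frac14$. Therefore

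$$\chi^2:=\mathbb E_0(\Lambda-1)^2\le\Big(\frac{z^2}{4-3z}\Big)^N-1\le\exp(24N\beta^2)-1\le A^{1/64}-1\le\frac A{64}.$$

The posterior probability of being good is $\omega=\Lambda/(A-1+\Lambda)$. It has mean $1/A$, and

$$\operatorname{Var}\omega=\mathbb E_0\frac{(A-1)^2(\Lambda-1)^2}{A^3(A-1+\Lambda)}\le\frac{\chi^2}{A^2}.$$

For the $A$ arms of one state it follows that $\mathbb E\max\omega\le1/A+\sqrt{A\operatorname{Var}\omega}\le1/A+1/8$. The log-odds is convex on $[\frac12,1)$, so $\hat u_x\le\ell\max\omega$. On the other hand,

$$\mathbb E\,u^*_x=\ell\big(1-(1-1/A)^A\big)\ge\ell\,(1/A+1/4).$$

Hence $\mathbb E(u^*_x-\hat u_x)\ge\ell/8$. Using (8) and $S\ell\le1/48$, we conclude that

$$\mathbb E\,G(u^*)-\mathbb E\,G(\hat u)\ge\frac{S\ell}{96}-\frac{(S\ell)^2}4\ge\frac{S\ell}{192}\ge\frac{S\beta}{48}.$$

This is at least the stated bound. □

Two examples show why the hypotheses of Section 3 are needed.

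*Counting plays is not enough for arbitrary priors.* Consider a machine that earns one while it works and zero while it is broken. It is repaired with known probability $q^2$. It fails with probability $q$ or $q^3$, each having prior probability $\frac12$. Then $R\to\frac12$ as $\lambda\uparrow1$. Under rule P the frozen failure probability is at least $q(1-q)^N/2$, so the limit of $\underline R$ is at most $2q(1-q)^{-N}$. For every $N$, the difference approaches $\frac12$ as $q\downarrow0$.

*Dependence cannot be arbitrary.* Let arm 1 have success probability $\frac12\pm q$, with a fair random sign. Let arm 2 have success probability $\frac12\pm\frac25$, with the same sign. The decision maker may play arm 1 repeatedly, without reward or change of state, and may bet once on the outcome of arm 2. A correct bet earns one forever, and an incorrect bet earns nothing. Then $R\to\frac9{10}$ as $\lambda\uparrow1$. For fixed $N$, a policy that uses only the record of arm 1 earns at most $\frac12+o(1)$ as $q\downarrow0$.

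## 5 Computational results

We now take independent Dirichlet priors with positive integer parameters. These parameters and the accuracy $1/\varepsilon$ are given in unary. The rewards, the known probabilities and the discount factor are rational and given in binary. The effective horizon and the mixing times may thus be exponential in the size of the input. We also allow the average reward criterion $\liminf_T T^{-1}\mathbb E^\pi\sum_{t<T}r_t$.

**Theorem 5.1.** *For both the discounted and the average reward criterion the following hold.*

*(a) The optimal reward can be computed within $\varepsilon$ in polynomial space.*

*(b) For fixed $M$ and $d$, the optimal reward can be computed within $\varepsilon$ in polynomial time, together with an $\varepsilon$-optimal finite-memory policy.*

**Proof.** Use rule P. Let $w$ be the largest sum of the Dirichlet parameters of an arm. A Beta density with positive integer parameters $j$ and $k$ is at most $j+k-1$, so Theorem 3.4 applies with this $w$. Choose a polynomially bounded $N\ge4/\varepsilon$ with $\varepsilon_N\le\varepsilon/4$. We use the fact that finite Markov decision processes can be solved by linear programming under both criteria [15].

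*The value.* The frozen model is finite, so $\underline R$ has a limit as $\lambda\uparrow1$, equal to its optimal average reward. Theorem 3.4 holds for all $N$, uniformly in $\lambda$, so $R$ has a limit too. We show at the end that this limit is the optimal average reward. It thus suffices to compute the value of the frozen model within $\varepsilon/2$.

For fixed $M$ and $d$ that model has at most $|\mathcal X|(N+1)^{Md}$ states, and can be solved directly.

In general we use a depth-first recursion on the counts, similar to the one in [5]. For given counts, first compute the values of all states at the at most $Md$ count vectors with one more observation. Treat these values as terminal rewards for the actions that play an open arm. Solve the resulting problem on $\mathcal X$, and round its values with error at most $\varepsilon/(2MN+2)$. Optimal values are nonexpansive functions of the terminal rewards, and the recursion has $MN+1$ levels. The total error is therefore at most $\varepsilon/2$, and polynomial space suffices.

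*The policy.* We replace $\mu$ by a finitely supported product prior $\nu$. Let $n_i$ be the count vector of $K$ plays of arm $i$ under $\mu$, and let $d_i$ be the number of outcomes of the arm. Let $\nu_i$ be the law of the vector

$$\theta'_i(e)=\frac{n_i(e)+1}{K+d_i}.$$

Its weights are explicit rational numbers, and $\mathbb E\|\theta_i'-\theta_i\|_1\le\sqrt{d/K}+2d/K$. We can therefore choose a polynomially bounded $K$ such that the joint laws of the first $N+2$ outcomes of all unknown arms under $\mu$ and $\nu$ are within total variation distance $\rho=\frac12(N+2)^{-3}$.

The full information model for $\nu$ is finite, and has polynomial size for fixed $M$ and $d$. Compute a stationary optimal policy $\overline\pi$ for it. Use this policy in the original system, replacing each revelation by a draw from the posterior under $\nu$.

To analyse the result, consider the perturbed system with prior $\nu$ in which $p_i$ is drawn from the posterior under $\mu$. It differs from the original system, with the samples included, only in the law of the records. The reward of any policy therefore differs by at most $\rho$ between the two.

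Define $Y$ and $Y'$ as for rule P in the proof of Theorem 3.4. If $I$ and $I'$ indicate outcome $e$ in two further draws from $\theta_i$, then

$$\mathbb E(Y-1)^2=\mathbb E\big[(I/m-1)(I'/m-1)\big].$$

The right-hand side is the expectation of a function of $N+2$ outcomes that is bounded in absolute value by $(N+2)^2$. Likewise, $\mathbb E(Y'-1)^2$ is the expectation of a function of the record with the same bound. Both moments therefore exceed the bound in (7) by at most $2\rho(N+2)^2\le1/N$, which at most doubles it. Hence $14\,\mathbb E\Delta^*\le\sqrt2\,\varepsilon_N$.

By the two parts of Theorem 3.3, no policy beats $\overline\pi$ in this perturbed system by more than $2\sqrt2\,\varepsilon_N$. In the original system our policy thus loses at most $2\sqrt2\,\varepsilon_N+2\rho\le\varepsilon$.

For the average reward, take a policy $\overline\pi$ that is optimal for all $\lambda$ close to one. It can be found by solving the model for $1-\lambda=2^{-k}$, with $k$ polynomial in the size of the model; compare [1]. Indeed, differences of values of stationary policies are rational functions of $\lambda$ whose degrees and coefficient lengths are polynomial. By Cauchy's root bound their signs do not change that close to one.

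The resulting policy is $\varepsilon$-optimal for all $\lambda$ close to one. Given the true parameter it generates a finite Markov chain, so its average reward exists and equals the limit of its discounted rewards. This is at least $\lim_{\lambda\uparrow1}R-\varepsilon$. Conversely, by the standard comparison of Cesàro and Abel means, no policy has an average reward above $\lim_{\lambda\uparrow1}R$. The construction is possible for all $M$, $d$ and $\varepsilon$, so this limit is the optimal average reward. □

We have not tried to make the constants or the degrees of the polynomials small. Note also that the guarantee for policies concerns $\hat\pi$ and its finite version. Whether an optimal policy of the frozen model satisfies the same guarantee in the original system is left open.
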